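# Local Schur Sampling: Worst-Case Limits of Approximate Cholesky on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical approximate Cholesky solvers for graph Laplacians, including AC($k$) and CAST-$\rho$, eliminate a vertex of degree $d$ and replace its Schur clique by a connected, unbiased random graph with at most $\rho d$ edges. Recent work optimizes the distribution of this replacement, but its guarantees stop at one elimination step.

We prove that under minimum-degree pivoting, no such distribution gives a fast solver in the worst case. For every local sampling rule with $\rho=n^{o(1)}$, there is a graph with $n$ vertices, at most $2n$ edges and polynomially bounded weights on which preconditioned conjugate gradient needs $n^{1-o(1)}$ iterations to halve the error. The exponent is optimal, since conjugate gradient terminates within $n$ iterations without any preconditioner.

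Random pivoting behaves differently. We show that it converts local moment bounds into global ones, and that the best worst-case condition number of a local rule then lies between $n^{\Omega(1/(\rho\log\rho))}$ and $n^{O(1/\sqrt\rho)}$. In particular, CAST-$\rho$ with a suitable polylogarithmic $\rho$ has bounded condition number under random pivoting, yet takes almost quadratic time under minimum-degree pivoting.

## 1 Introduction

Ranking, semi-supervised learning and network optimization all lead to linear systems in a graph Laplacian $L$. A successful way to solve them is to build a sparse approximate Cholesky factor and use it in preconditioned conjugate gradient (PCG). When the factor serves many right-hand sides, the iteration count dominates the cost.

Eliminating a vertex, the *pivot*, with incident weights $a_1,\ldots,a_d$ of total $a$ adds the Schur clique

$$K=\sum_{i<j}\frac{a_ia_j}{a}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$$

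to its neighborhood. Approximate Cholesky inserts a sparse random Laplacian $\widehat K$ instead. Kyng and Sachdeva [2] proved that this yields a constant-factor spectral approximation. Their algorithm uses random pivots, splits each edge into $O(\log^2 n)$ copies, and keeps parallel edges separate.

The solvers of Gao, Kyng and Spielman [3] choose pivots greedily by degree, merge parallel edges, and take one or two samples per neighbor. Those authors attribute the observed robustness to unbiasedness, connectivity, and slightly more samples than a tree needs. Chaitanya, Musco and Gionis [1] optimize the local distribution. Their rule CAST is minimax among inverse-marginal one-tree updates, and its extension CAST-$\rho$ has normalized local variance at most $1/\rho$. Neither paper proves a spectral bound for the complete factor, which leaves the following question.

**Question 1.1.** *Does some local sampling distribution with a small edge budget give a good preconditioner on every graph?*

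We treat all local rules at once, with no restriction on their form or running time. Our contributions are as follows.

1. **An almost quadratic lower bound for minimum-degree pivoting.** Every rule with at most $\rho d$ edges needs
$$n\exp\Bigl(-O\bigl(\sqrt{\log n\,\log(\rho\log n)}\bigr)\Bigr)$$
PCG iterations on some sparse graph (Theorem 4.5). This covers CAST-$\rho$, AC($k$), and any hybrid that eliminates pivots of degree $n^{o(1)}$ exactly.

2. **Global guarantees for random pivoting.** Local moment bounds, positive or negative, imply moment bounds for the complete factor (Theorem 5.1). This makes the second-moment certificate of [1] global. It also yields local rules with condition number $n^{O(1/\sqrt\rho)}$.

3. **A polynomial lower bound for random pivoting.** Every rule has condition number $n^{\Omega(1/(\rho\log 2\rho))}$ on some tree (Theorem 5.4). Thus a constant budget gives a polynomial condition number under both orders.

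## 2 Preliminaries and Problem Setting

**Energy and conductance.** Graphs are connected, and their vertices carry distinct indices. Logarithms are natural. For a positive-semidefinite $A$ with $A\mathbf 1=0$, a vertex set $T$ and $\mathbf x\in\mathbb R^T$, let

$$\mathcal E_A(\mathbf x)=\min\{\mathbf y^\top A\mathbf y:\mathbf y|_T=\mathbf x\}.$$

The *effective conductance* $\mathcal C_A(s,t)$ is the case $T=\{s,t\}$, $\mathbf x=(1,0)$. For a Laplacian, the minimizer then takes values in $[0,1]$.

**Local rules.** We use the following model of a clique replacement.

**Definition 2.1.** A *local rule with budget $\rho\in\mathbb N$* measurably assigns to each list $a_1,\ldots,a_d>0$ a distribution of graph Laplacians $\widehat K$ on $[d]$. It must satisfy $\mathbb E\widehat K=K$, and every realization must be connected and have at most $\rho d$ edges.

At each pivot, the neighbors are listed by index and the rule uses fresh randomness. Parallel edges are merged by adding their weights. The model includes CAST-$\rho$ [1], the one-sample rule of AC and RCHOL [3, 4], and the spanning-tree rule of VAC [5].

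AC($k$) also reads the multiplicity of each edge, capped at $k$, and divides the edge's total weight equally among that many samples. Both of our lower bounds cover it with $\rho=k$. In Theorem 4.5 no new adjacency is ever created, so every capped multiplicity stays equal to $k$. The proof of Theorem 5.4 applies unchanged to rules that read these multiplicities.

**The factor.** Let $S_j$ be the residual Laplacian after $j$ steps, with $S_0=L$. Eliminating $v$ records the rank-one term $S_j\mathbf e_v\mathbf e_v^\top S_j/(S_j)_{vv}$ and replaces the star at $v$ by $\widehat K$. Let $\widehat L_j$ be $S_j$ plus the terms recorded so far. Then

$$\widehat L_{j+1}=\widehat L_j-K+\widehat K .$$

The preconditioner is $\widehat L=\widehat L_{n-1}$, whose kernel is spanned by $\mathbf 1$. We write $\kappa$ for the ratio of the extreme eigenvalues of $\widehat L^+L$ on $\mathbf 1^\perp$.

**Fact 2.2.** *For a fixed pivot order, $\mathcal E_{\widehat L_j}(\mathbf x)$ is a supermartingale. It equals $\mathcal E_{S_j}(\mathbf x)$ while all of $T$ survives.*

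Indeed, $\widehat L_j$ is a martingale and $\mathcal E_A(\mathbf x)$ is concave in $A$. For the equality, back substitution chooses values at the eliminated vertices that make every recorded term vanish.

**Pivot orders and PCG.** *Minimum-degree pivoting* selects a vertex with the fewest residual neighbors, breaking ties by index. *Random pivoting* uses a uniformly random order.

Let $\mathbf x=L^+\mathbf b$ and $\|\mathbf x\|_L^2=\mathbf x^\top L\mathbf x$. The $k$-th PCG iterate from $\mathbf x_0=0$ satisfies $\mathbf x-\mathbf x_k=p(\widehat L^+L)\mathbf x$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$.

## 3 The Decoy Construction

A local rule sees the weights at a pivot, but not which edges matter to the rest of the graph. We hide one important edge among many *decoys* of similar weight. A sparse update must reconnect some of these edges through other decoys, which adds resistance, and it cannot know which edge to protect.

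### 3.1 Gadgets and joins

Fix an integer $\Delta\ge4$. A *gadget* has a left terminal $s$ and a right terminal $t$. A single unit-weight edge is a gadget of height $0$.

To *join* gadgets $\Gamma_1$ and $\Gamma_2$, identify the right terminal of $\Gamma_1$ with the left terminal of $\Gamma_2$. Call this vertex the *center* $v$, and let $s,t$ be the two outer terminals. The height $\eta$ of the join is one more than the larger height of its parts. Then add:

- $\Delta+\eta$ *decoys*, each attached to $v$ by an edge whose weight we choose later;
- two *guards*, which are not adjacent to $v$;
- a *padding* clique of edges of weight $n^{-32}$ on $s$, $t$, the decoys and the guards.

The center, decoys and guards are the join's *own* vertices. The guards and padding serve only to control degrees.

The original unit edges form a path from $s$ to $t$, the *spine*. Index the spine from left to right and put the guards last. Insert each decoy immediately before or immediately after the left terminal of its join. When the center is eliminated, the rule therefore sees $s$ and the decoys first and $t$ last, and we may choose the position of $s$ among the decoys.

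To *process* a join, process its two parts, eliminate its center, and then eliminate its decoys and guards in index order. A single edge $st$ remains. Denote its random weight by $h(\Gamma)$, and set

$$\sigma(\Gamma)=\mathbb E\sqrt{h(\Gamma)} .$$

### 3.2 The hard instance

Take copies of a gadget $\Gamma$ of height between $1$ and $\Delta$, and identify their left terminals as a root $o$. In copy $i$, add a *tuning weight* $c_i>0$ to the edge from $o$ to the right terminal $t_i$.

Attach a unit-weight clique on $t_i$ and $3\Delta$ new vertices for every $i$, and one on $o$ and $4\Delta$ new vertices. Finally, attach unit-weight pendant edges to $o$ until there are $n$ vertices.

**Proposition 3.1 (Forced order and block structure).** *Minimum-degree elimination of this graph creates no new adjacency. In suitable coordinates, $L$ and $\widehat L$ are both block diagonal. Each pendant edge gives equal $1\times1$ blocks, and copy $i$ gives the blocks*

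$$G+c_i\mathbf e_t\mathbf e_t^\top\qquad\text{and}\qquad\widehat G_i+c_i\mathbf e_t\mathbf e_t^\top .$$

*Here $G$ is the Laplacian of $\Gamma$ with row and column $s$ deleted. The $\widehat G_i$ are i.i.d. positive-definite matrices whose law does not depend on the tuning weights, and $1/(\widehat G_i^{-1})_{tt}$ has the law of $h(\Gamma)$.*

*Proof.* See Appendix A.1.

## 4 Global Theory of Minimum-Degree Pivoting

Fix a local rule with budget $\rho$. Let $C$ be a sufficiently large absolute constant, let $n$ be sufficiently large, and put

$$\Phi=\sqrt{\log n\,\log(\rho\log n)},\qquad \Delta=\lceil e^\Phi\rceil .$$

We assume $C\Phi\le\log n$, since Theorem 4.5 is otherwise trivial. Consequently $\rho\log n\le e^{\Phi/C}$ and $\Delta\le2n^{1/C}$.

### 4.1 Accumulating a local loss of conductance

Unbiasedness preserves weighted degrees in expectation. Sparsity nevertheless forces effective conductances to fall.

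**Lemma 4.1 (Local loss).** *Let $q\ge3$, $a_1,\ldots,a_q\in[\lambda,2\lambda]$ and $0<a_{q+1}\le q\lambda$. With $c_0=1/7000$,*

$$\sum_{i=1}^q\mathbb E\sqrt{\mathcal C_{\widehat K}(i,q+1)}\le\Bigl(1-\frac{c_0}{\rho}\Bigr)\sum_{i=1}^q\sqrt{a_i}.$$

*Proof.* See Appendix A.2.

To impose this average loss on the edge to $s$, we draw the decoy weights from the rule's own output distribution. Set $J=\lceil10+56\log_2n\rceil$ and $\gamma=c_0/(8\rho J)$.

**Lemma 4.2 (One join).** *Let $\Gamma_1,\Gamma_2$ each have height less than $\Delta$ and at most $n$ edges. Suppose*

$$\sigma(\Gamma_1)\ge\max\bigl\{n^{-14},\,8\sigma(\Gamma_2)/\sqrt\Delta\bigr\}.$$

*Then some join $\Gamma$ of them, with new decoy weights in $[n^{-32},n^{32}]$, satisfies $\sigma(\Gamma)\le(1-\gamma)\sigma(\Gamma_1)$.*

*Proof.* See Appendix A.3.

Joining $(\rho\log n)^{O(1)}$ copies of a gadget therefore reduces the sampled conductance by a factor of order $\Delta$. The true conductance guaranteed by the spine falls only by the number of copies. Since decoys need no recursive construction, repeating this step is cheap.

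**Proposition 4.3 (A small gadget with a large error).** *There is a gadget $\Gamma$ with $\sigma(\Gamma)<n^{-14}$, height at most $\Delta$, weights in $[n^{-32},n^{32}]$, and $e^{O(\Phi)}$ edges. The implied constant does not depend on $C$.*

*Proof.* See Appendix A.4.

### 4.2 From conductance to iteration count

A large condition number does not by itself slow PCG, because the outlying eigenvalues might cluster. The tuning weights prevent this, whatever matrices the rule produces.

**Lemma 4.4 (Eigenvalue spreading).** *Let $G,\widehat G$ be positive definite and $\mathbf u\ne0$. Put $H=1/(\mathbf u^\top G^{-1}\mathbf u)$ and $h=1/(\mathbf u^\top\widehat G^{-1}\mathbf u)$. Suppose*

$$h\le c_-<c_+\le H,\qquad\Lambda=\log(c_+/c_-)\ge6,$$

*and let $B\subset\mathbb R$ be a Borel set of measure at most $\Lambda/2$. If $\log c$ is uniform on $[\log c_-,\log c_+]$, then with probability at least $1/4$ the matrix*

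$$(\widehat G+c\,\mathbf u\mathbf u^\top)^{-1}(G+c\,\mathbf u\mathbf u^\top)$$

*has an eigenvalue $\nu>1$ with $\log\nu\notin B$.*

*Proof.* See Appendix A.5.

Each copy of the gadget thus supplies a new, separated eigenvalue with constant probability. This gives our main result.

**Theorem 4.5 (Almost $n$ iterations for every local rule).** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. For every $\rho$ and every local rule with budget $\rho$, some connected graph with $n$ vertices, at most $2n$ edges and weights in $[n^{-32},n^{32}]$ has this property.*

*Build $\widehat L$ with minimum-degree pivoting, and independently draw $\mathbf b\sim\mathcal N(0,L)$. With probability $1-O(1/n)$,*

$$\|\mathbf x-\mathbf x_k\|_L>\tfrac12\|\mathbf x\|_L\qquad\text{for all }k\le n\exp\Bigl(-C\sqrt{\log n\,\log(\rho\log n)}\Bigr).$$

*Proof.* See Appendix A.6.

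For $\rho=n^{o(1)}$, a solve takes $n^{2-o(1)}$ time. Even the budget $\rho=n^c$, for a small absolute $c>0$, leaves at least $\sqrt n$ iterations.

## 5 Global Theory of Random Pivoting

The same class of rules contains good preconditioners when the pivots are random. Write $X=K^{+/2}\widehat KK^{+/2}$ on the range of $K$, and $M=L^{+/2}\widehat LL^{+/2}$ on $\mathbf 1^\perp$.

**Theorem 5.1 (Local moments imply global moments).** *Let $|p|\ge1$ and $\zeta\ge0$. Suppose the updates are connected and satisfy $\mathbb EX^p\preceq(1+\zeta)I$ at every star. They need not be unbiased or sparse. Under random pivoting,*

$$\mathbb E\operatorname{tr}M^p\le(n-1)\,n^{2\zeta}.$$

*Proof.* See Appendix A.7.

**Corollary 5.2 (Global guarantees).** *Under random pivoting, the following hold on every graph.*

1. *CAST-$\rho$ satisfies $\mathbb E\|M-I\|_F^2\le(n-1)(n^{2/\rho}-1)$.*
2. *For a large absolute constant $C'$, CAST-$\rho$ with $\rho=\lceil C'\log^4n\rceil$ has $\kappa=O(1)$ with probability $1-O(1/n)$.*
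3. *For each $\rho$ above an absolute constant, one local rule with budget $\rho$ achieves $\kappa\le n^{O(1/\sqrt\rho)}$ with probability $1-O(1/n)$.*

*Proof.* See Appendix A.8.

The polynomial growth in part 3 is unavoidable. The proof uses a version of the local loss that holds for arbitrary weights.

**Lemma 5.3 (Average pairwise loss).** *Let $H=H_1+H_2$ be a connected graph on $d\ge3$ vertices, where $H_1$ has at most $\rho d$ edges. Let $\bar D$ and $\bar D'$ be the average weighted degrees of $H$ and $H_2$. The average of $\mathcal C_H(s,t)$ over distinct $s,t$ is at most*

$$\Bigl(\frac12+\frac1{d-1}-\frac1{256\rho}\Bigr)\bar D+\frac{\bar D'}{16\rho}.$$

*Proof.* See Appendix A.9.

**Theorem 5.4 (A constant budget is insufficient).** *There is an absolute $c>0$ with the following property. For every $n\ge2$ and every local rule with budget $\rho$, some tree with at most $n$ vertices and weights in $\{1,n\}$ has*

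$$\kappa\ge c\,n^{c/(\rho\log2\rho)}$$

*under random pivoting, with probability at least $0.9$.*

*Proof.* See Appendix A.10.

The budget needed for a bounded condition number is therefore between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$ under random pivoting. Under minimum-degree pivoting it is $n^{\Omega(1)}$.

**Scope of the guarantees.** The results are asymptotic and assume exact arithmetic. Their constants are large, so they do not conflict with the benchmarks in [1, 3]. The hard graph may depend on the rule. Theorem 4.5 concerns exact degrees, and we do not analyze the degree approximations used in particular implementations. Its instances are easy for exact Cholesky, so sampling alone causes the failure. Section 5 bounds spectral quality rather than fill or running time, and the rule in Corollary 5.2(3) is not claimed to be efficient.

## 6 Related Work

**Randomized approximate elimination.** Kyng and Sachdeva [2] retain parallel edges, and the framework of Baumann and Kyng [9] periodically sparsifies the whole residual graph. Both lie outside Definition 2.1. Theorem 5.1 borrows from [2] the bound on the expected clique of a random pivot, and combines it with the Lieb–Thirring inequality [8].

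**Practical solvers and tree rules.** The closest earlier evidence of failure is the Sachdeva-star family of [3]. Experiments on it show rapid iteration growth for AC and CAST-1, which doubling the budget largely removes [1, 3]. VAC [5] introduced the CAST-1 distribution independently. We know of no earlier proved iteration lower bound for these solvers.

**Conductance loss and Krylov methods.** Lemmas 4.1 and 5.3 are in the spirit of weighted Alon–Boppana bounds [10] and of inversion bias in sketching [11]. Lemma 4.4 adapts the idea of spectral averaging over a rank-one perturbation [12]. Studying worst-case conjugate gradient error through interpolation at eigenvalues is classical [13]. Spielman and Woo [14] showed that, for Laplacian preconditioners, the full spectrum can give a better iteration bound than the condition number.

**Conclusion.** A better local distribution cannot by itself give approximate Cholesky a nearly-linear worst-case guarantee under minimum-degree pivoting. Such a guarantee requires a different pivot order, or an update outside Definition 2.1. For random pivoting, the best exponent between $1/(\rho\log\rho)$ and $1/\sqrt\rho$ remains open.

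## A Proofs

### A.1 Proof of Proposition 3.1

The pendant vertices have degree one, so they are eliminated first and exactly.

Call a join *finished* if all its own vertices are gone, and regard unit edges as finished. Call an unfinished join *ready* if both its parts are finished. We show by induction that, while some join is unfinished, the pivot is an own vertex of a ready join, and is its center if the center survives.

Under the induction hypothesis, the degrees in a join of height $\eta$ are as follows.

| State of the join | Center | Guards | Decoys |
|---|---|---|---|
| Unfinished, not ready | $\ge\Delta+\eta+3$ | $\Delta+\eta+3$ | $\Delta+\eta+4$ |
| Ready, center present | $\Delta+\eta+2$ | $\Delta+\eta+3$ | $\Delta+\eta+4$ |
| Ready, center gone | – | $\le\Delta+\eta+3$ | same as guards |

An unfinished join that is not ready contains a ready join of smaller height. The latter has a vertex of degree at most $\Delta+\eta+2$, so the former does not supply the pivot. The root, the $t_i$ and the vertices of the attached cliques have degree at least $3\Delta>2\Delta+3$, so they are not chosen either. Within a ready join, the table puts the center first and the other own vertices in index order. The neighborhood of each such pivot is already a clique, so no adjacency is created. This completes the induction.

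Eliminating an own vertex changes only edges among that join's own vertices and terminals. Hence the interleaving of different ready joins is immaterial. Each copy is processed as in Section 3.1, independently, and without reading its tuning weight.

Next, the new vertices of the clique at $t_i$ precede $t_i$, whose degree is one larger. So $t_i$ is eliminated exactly, at degree one. The clique at $o$ goes last, since its degrees are at least $4\Delta$.

Every pivot star therefore lies in one piece: a pendant edge, a gadget copy, or an attached clique. In each piece, use as coordinates the differences from its vertex nearest to $o$. Both quadratic forms become block diagonal.

Let $\widehat G_i$ be the sum of the terms recorded inside copy $i$ and its remaining untuned edge, with row and column $s$ deleted. By Fact 2.2, $1/(\widehat G_i^{-1})_{tt}$ is the weight of that edge. ∎

### A.2 Proof of Lemma 4.1

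Let $w_{ij}$ and $D_i$ be the weights and weighted degrees of $\widehat K$, and write $\mathcal C_i=\mathcal C_{\widehat K}(i,q+1)$. Unbiasedness gives $\mathbb ED_i\le a_i$.

Use the test vector with $y_i=1$, $y_{q+1}=0$, and $y_j=w_{ij}/D_j$ elsewhere. Dropping the nonpositive cross terms that do not involve $i$ gives

$$\mathcal C_i\le D_i-\sum_{j\le q}\frac{w_{ij}^2}{D_j}.$$

Call $i\le q$ *heavy* if $D_i>32\lambda$. Set $r_i=D_i/2$ for heavy $i$, and $r_i=\sum_{j\le q}w_{ij}^2/D_j$ otherwise. Then

$$\sqrt{\mathcal C_i}\le\frac{a_i+D_i-r_i}{2\sqrt{a_i}}. \tag{1}$$

For non-heavy $i$, this is the arithmetic–geometric mean inequality. For heavy $i$, we have $D_i\ge16a_i$, so $\sqrt{\mathcal C_i}\le\sqrt{D_i}\le D_i/(4\sqrt{a_i})$.

Consider an edge of weight $w$ inside $[q]$. It contributes at least $w/2$ to $\sum_ir_i$ if it has a heavy endpoint, and at least $w^2/(16\lambda)$ otherwise. For $0\le\theta\le1/2$, both amounts are at least $\theta w-4\lambda\theta^2$.

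There are at most $\rho(q+1)\le4\rho q/3$ such edges. Their expected total weight is at least $\binom q2\lambda^2/(3q\lambda)\ge q\lambda/9$. Taking $\theta=1/(96\rho)$ gives

$$\mathbb E\sum_ir_i\ge q\lambda\Bigl(\frac\theta9-\frac{16}{3}\rho\theta^2\Bigr)=\frac{q\lambda}{1728\rho}.$$

Now sum the expectations of (1) and use $a_i\le2\lambda$:

$$\sum_i\mathbb E\sqrt{\mathcal C_i}\le\sum_i\sqrt{a_i}-\frac{q\sqrt{2\lambda}}{6912\rho}\le\Bigl(1-\frac{c_0}\rho\Bigr)\sum_i\sqrt{a_i}.\qquad∎$$

### A.3 Proof of Lemma 4.2

Let $h=h(\Gamma_1)$ and $g=h(\Gamma_2)$, which are independent, and write $\sigma=\sigma(\Gamma_1)$. Inside $\Gamma_1$, the left terminal meets one unit edge and otherwise only padding. Fact 2.2 therefore gives $\mathbb Eh\le2$.

**Choosing a scale.** Each of the events $h<\sigma^2/16$ and $h\ge64/\sigma^2$ contributes at most $\sigma/4$ to $\mathbb E\sqrt h$. For the second, use $\sqrt h\le\sigma h/8$. Since $\sigma\ge n^{-14}$, at most $J$ intervals $[\lambda,2\lambda)$ cover the remaining range. One of them, $I$, satisfies

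$$\mathbb E[\sqrt h;\,h\in I]\ge\frac\sigma{2J},\qquad\frac{\sigma^2}{16}\le\lambda\le\frac{64}{\sigma^2}.$$

In particular, $I\subset[n^{-32},n^{32}]$. By Markov's inequality,

$$\mathbb P(g>\Delta\lambda)\le\frac{\sigma(\Gamma_2)}{\sqrt{\Delta\lambda}}\le\frac12 .$$

So the event $\mathcal A=\{h\in I,\ g\le\Delta\lambda\}$ has $\mathbb E[\sqrt h;\mathcal A]\ge\sigma/(4J)$.

**Hiding the edge.** Draw the decoy weights independently from the law of $h$ conditioned on $h\in I$. Place $s$ uniformly among the first $q=\Delta+\eta+1$ positions of the center's list.

Conditional on $\mathcal A$, those $q$ weights are i.i.d., and the whole list is independent of the position of $s$. Lemma 4.1 gives

$$\mathbb E\Bigl[\sqrt{\mathcal C_{\widehat K}(s,t)};\mathcal A\Bigr]\le\Bigl(1-\frac{c_0}\rho\Bigr)\mathbb E[\sqrt h;\mathcal A].$$

Outside $\mathcal A$, bound the conductance by the sampled degree of $s$, whose conditional mean is at most $h$. By Jensen's inequality, the two cases together give

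$$\mathbb E\sqrt{\mathcal C_{\widehat K}(s,t)}\le\sigma-\frac{c_0\sigma}{4\rho J}=(1-2\gamma)\sigma .$$

**Finishing the join.** The optimal potentials lie in $[0,1]$, so the padding adds at most $(2\Delta+4)^2n^{-32}$ to the conductance. By Fact 2.2 and Jensen's inequality, the remaining eliminations do not increase its expected square root. Averaged over our choices, $\sigma(\Gamma)$ is thus at most

$$(1-2\gamma)\sigma+(2\Delta+4)n^{-16}\le(1-\gamma)\sigma,$$

because $(2\Delta+4)/\gamma\le n^2$. Some fixed choice of weights and position attains this bound. ∎

### A.4 Proof of Proposition 4.3

Start from the unit edge, for which $\sigma=1$, and proceed in rounds. A round starts with a gadget $\Gamma'$ and repeatedly joins a fresh copy of $\Gamma'$ on the right, using Lemma 4.2. It stops as soon as

$$\sigma<\max\{n^{-14},\,8\sigma(\Gamma')/\sqrt\Delta\}.$$

A round uses at most $N=\lceil\gamma^{-1}\log\Delta\rceil=(\rho\log n)^{O(1)}$ copies. Since $8/\sqrt\Delta\le\Delta^{-1/4}$, we reach $\sigma<n^{-14}$ within $r=O(\log n/\Phi)$ rounds.

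Throughout, the height is at most $rN\le e^{O(\Phi/C)}<\Delta$. The spine has at most

$$N^r=\exp\Bigl(O\Bigl(\frac{\log n\,\log(\rho\log n)}\Phi\Bigr)\Bigr)=e^{O(\Phi)}$$

edges, and each join adds $O(\Delta^2)$ edges. The total is $e^{O(\Phi)}\le n$. These bounds also verify the size hypotheses of Lemma 4.2 at every step. ∎

### A.5 Proof of Lemma 4.4

Write $c=e^z$. Let $y_1(z)\ge y_2(z)\ge\cdots$ be the logarithms of the eigenvalues, which are Lipschitz in $z$ by the min–max principle. Put $y_i^+=\max\{y_i,0\}$ and $F=\sum_iy_i^+$.

**Monotonicity and interlacing.** The number of eigenvalues above $\nu$ equals the number of positive eigenvalues of

$$G-\nu\widehat G-(\nu-1)c\,\mathbf u\mathbf u^\top .$$

For $\nu\ge1$, this number is nonincreasing in $c$ and drops by at most one in total. Hence the $y_i^+$ are nonincreasing, and their ranges have disjoint interiors. For $\nu\le1$, the number is nondecreasing, so each $\min\{y_i,0\}$ is nondecreasing.

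**Total movement.** The matrix determinant lemma gives $\sum_iy_i=\text{const}+\log\frac{H+c}{h+c}$. The total decrease of $F$ is therefore at least

$$\log\frac{h+c_+}{h+c_-}-\log\frac{H+c_+}{H+c_-}\ge\Lambda-2\log2 .$$

**Speed.** Increase $c$ to $c'$, first next to $\widehat G$ and then next to $G$. The first change weakly decreases every $y_i$, by a total of $\log\frac{h+c'}{h+c}\le\log(c'/c)$. The second weakly increases every $y_i$. Thus $-F'\le1$ almost everywhere.

Let $Z$ be the set of $z$ at which some positive $y_i(z)$ lies outside $B$. The integral of $-F'$ over $Z$ is at most $|Z|$. Over the complement of $Z$, a change of variables in each $y_i^+$ bounds the integral by $|B|$, since the ranges have disjoint interiors. Hence

$$|Z|\ge\Lambda-2\log2-\Lambda/2\ge\Lambda/4.\qquad∎$$

### A.6 Proof of Theorem 4.5

It suffices to rule out polynomials of degree at most $k=\lfloor ne^{-C\Phi/2}\rfloor$. Note that $k\ge\lfloor\sqrt n\rfloor$.

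Build the instance of Section 3.2 from $32k$ copies of the gadget in Proposition 4.3. For large $C$, the copies and attached cliques contain at most $n/20$ edges. So there are at least $0.9n$ pendant edges and at most $2n$ edges in all.

Set $c_-=n^{-27}$ and $c_+=n^{-1}$, so that $\Lambda=26\log n$. Draw the $\log c_i$ independently and uniformly from $[\log c_-,\log c_+]$. We bound the failure probability on average over these weights, which then allows them to be fixed.

**Many separated eigenvalues.** Apply Lemma 4.4 to the blocks of Proposition 3.1, with $\mathbf u=\mathbf e_t$. The spine has at most $n$ edges, so $H\ge c_+$. Since $\sigma(\Gamma)<n^{-14}$, each copy has $h\le c_-$ with probability at least $1-n^{-1/2}\ge1/2$.

Let $\delta=2(\log n)/k$. Reveal the pairs $(\widehat G_i,c_i)$ one at a time, and maintain a set $Y$ of logarithms of eigenvalues, initially empty. While $|Y|<2k$, the set

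$$B=[0,5\log n]\cup\bigcup_{y\in Y}[y-\delta,y+\delta]$$

has measure at most $13\log n=\Lambda/2$. The next copy therefore supplies a positive point outside $B$ with conditional probability at least $1/8$, and we add one such point to $Y$. By a Chernoff bound, $|Y|$ reaches $2k$ except with probability $e^{-k/2}$.

Sort $Y$ and start at its smallest point. At step $i=1,\ldots,k-1$, advance by $\lceil2\delta^{-1}\log\frac{i+1}{i}\rceil$ places. The total advance is at most $k-1+2\delta^{-1}\log k\le2k-1$. We obtain eigenvalues $\nu_1<\cdots<\nu_k$ of $\widehat L^+L$ with

$$\nu_1>n^5,\qquad\nu_j/\nu_i\ge j^2/i^2\quad(i<j). \tag{2}$$

The pendant edges also give the eigenvalue $\nu_0=1$, with multiplicity at least $0.9n$.

**The right-hand side.** Condition on the factor and choose an $L$-orthonormal eigenbasis of $\widehat L^+L$. The coordinates of $\mathbf x$ in this basis are independent standard normals. With probability $1-O(1/n)$, all of the following hold:

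- their squares sum to at most $1.1n$;
- the squares belonging to eigenvalue $1$ sum to at least $0.8n$;
- every coordinate has absolute value at least $n^{-2}$.

Suppose $\deg p\le k$, $p(0)=1$ and $\|p(\widehat L^+L)\mathbf x\|_L\le\frac12\|\mathbf x\|_L$. Then $|p(1)|\le0.6$, and $|p(\nu_i)|\le n^{5/2}$ for every $i$.

**Interpolation.** Lagrange's formula gives

$$1=p(0)=\sum_{i=0}^k\ell_i\,p(\nu_i),\qquad\ell_i=\prod_{j\ne i}(1-\nu_i/\nu_j)^{-1}.$$

By (2), $|\ell_0|\le(1-n^{-5})^{-k}\le1.1$. For $i\ge1$, (2) gives

$$|\ell_i|\le\frac1{n^5-1}\prod_{\substack{1\le j\le k\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{n^5-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{n^5-1}.$$

Hence $1\le0.66+2n^{7/2}/(n^5-1)$, which is false for large $n$. ∎

### A.7 Proof of Theorem 5.1

The Lieb–Thirring inequality [8] states that $\operatorname{tr}(D^{1/2}BD^{1/2})^p\le\operatorname{tr}(D^pB^p)$ for $B,D\succeq0$ and $p\ge1$. Let $D\succ0$, let $V$ have full column rank, and put $N=V^\top V$. Taking $B=VV^\top$ gives

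$$\operatorname{tr}(V^\top DV)^p\le\operatorname{tr}(V^\top D^pV\,N^{p-1}). \tag{3}$$

Inequality (3) also holds for $p\le-1$. To see this, put $W=VN^{-1}$, so that $V^\top W=I$ and $W^\top W=N^{-1}$. A Schur complement in the Gram matrix of $(D^{1/2}V,\ D^{-1/2}W)$ shows that

$$(V^\top DV)^{-1}\preceq W^\top D^{-1}W .$$

Now use monotonicity of eigenvalues, and apply (3) to $W$, $D^{-1}$ and $-p$.

Let $M_j=L^{+/2}\widehat L_jL^{+/2}$ on $\mathbf 1^\perp$. Fix the next pivot $v$, with clique $K_v$, and view $F=K_v^{1/2}L^{+/2}$ as a map into the range of $K_v$. The clique is dominated by the star at $v$, so $A=M_j-F^\top F\succeq0$. Also $M_{j+1}=A+F^\top XF$.

Apply (3) with $V=\binom{A^{1/2}}{F}$ and $D=I\oplus X$. Averaging over the update gives

$$\mathbb E\operatorname{tr}M_{j+1}^p\le\operatorname{tr}M_j^p+\zeta\operatorname{tr}(F^\top F\,M_j^{p-1}).$$

The stars sum to $2S_j\preceq2\widehat L_j$, so a random pivot satisfies $\mathbb E_v[F^\top F]\preceq2M_j/(n-j)$. The expected trace therefore grows by a factor of at most $1+2\zeta/(n-j)$. Finally, $M_0=I$ and $\prod_{i=2}^n(1+2\zeta/i)\le n^{2\zeta}$. ∎

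### A.8 Proof of Corollary 5.2

**Part 1.** By [1], CAST-$\rho$ satisfies $\mathbb EX=I$ and $\mathbb E(X-I)^2\preceq I/\rho$. Apply Theorem 5.1 with $p=2$, and use $\mathbb EM=I$.

For the other two parts, suppose that every update satisfies

$$e^{-\varepsilon}K\preceq\widehat K\preceq e^\varepsilon K,\qquad0<\varepsilon\le1. \tag{4}$$

Theorem 5.1 with $p=\pm1/\varepsilon$ and $\zeta=2$ gives $\mathbb E\operatorname{tr}M^p\le n^5$. By Markov's inequality, $\kappa\le n^{12\varepsilon}$ with probability at least $1-2/n$.

**Part 2.** For CAST-$\rho$, the matrix $X$ is a sum of positive-semidefinite matrices of norm at most $1/\rho$, indexed by a weighted random spanning tree on $\rho d$ vertices [1]. For such a sum with mean $I$, Theorem 1.1 of [6] gives

$$\mathbb P(\|X-I\|\ge\theta)\le d\exp\Bigl(-\Omega\Bigl(\frac{\theta^2\rho}{\log(\rho d)+\theta}\Bigr)\Bigr).$$

Take $\theta=1/(2\log n)$. Then each update violates (4), with $\varepsilon=1/\log n$, with probability at most $n^{-2}$. Replacing violating updates by $K$ changes the run with probability at most $1/n$. The modified run has $\kappa\le e^{12}$ with probability at least $1-2/n$.

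**Part 3.** We use Corollary 4 of [7]. Given a graph on $d$ vertices, two nonnegative edge costs and $\varepsilon\in(0,1)$, it provides a reweighted subgraph with $O(d/\varepsilon^2)$ edges. Its Laplacian and both its total costs lie between $1$ and $1+\varepsilon$ times the original ones.

Let $\mathbf w$ be the weight vector of $K$. Let $\mathcal S$ be the compact set of nonnegative weight vectors with this sparsity that satisfy (4). Given a linear functional $\phi$, apply the cited result with the positive and negative parts of $\phi$ as costs. Then divide the weights on edges where $\phi<0$ by $1+\varepsilon$. The result is some $\mathbf w'\in\mathcal S$ with $\phi(\mathbf w')\ge\phi(\mathbf w)$.

No hyperplane therefore strictly separates $\mathbf w$ from $\mathcal S$, so $\mathbf w$ is a convex combination of at most $\binom d2+1$ points of $\mathcal S$. The conditions are semialgebraic, so the combination can be selected measurably. It defines a local rule satisfying (4) with $\varepsilon=O(1/\sqrt\rho)$. ∎

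### A.9 Proof of Lemma 5.3

Let $w_{ij}$ and $D_j$ be the weights and weighted degrees of $H$, and let $D_j'$ be the weighted degrees of $H_2$. The average of $w_{st}$ over distinct pairs is $\bar D/(d-1)$.

**Case 1: more than half of the $D_j$ are below $\bar D/2$.** The test vector $(D_t\mathbf e_s-D_s\mathbf e_t)/(D_s+D_t)$ has potential difference one, and gives

$$\mathcal C_H(s,t)\le\frac{D_s+D_t}4+\frac{w_{st}}2-\frac{(D_s-D_t)^2}{4(D_s+D_t)}.$$

The average of $|D_s-D_t|$ is at least that of $|D_t-\bar D|$, which is at least $\bar D/4$. By Cauchy–Schwarz, the subtracted term averages at least $\bar D/128$. This proves the claim.

**Case 2: at least half of the $D_j$ are at least $\bar D/2$.** Take $y_s=1/2$, $y_t=-1/2$, and $y_j=(w_{sj}-w_{tj})/(4D_j)$ elsewhere. Applying $H\preceq2\operatorname{diag}(D)$ to the coordinates outside $\{s,t\}$ gives

$$\mathcal C_H(s,t)\le\frac{D_s+D_t+2w_{st}}4-\frac18\sum_{j\ne s,t}\frac{(w_{sj}-w_{tj})^2}{D_j}.$$

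The average of the right-hand side is

$$\frac{\bar D}2+\frac{3\bar D}{4(d-1)}-\frac1{4d}\sum_j\frac{\sum_iw_{ij}^2}{D_j}.$$

At least $3d/4$ vertices have at most $8\rho$ neighbors in $H_1$. For each of them, Cauchy–Schwarz gives

$$\frac{\sum_iw_{ij}^2}{D_j}\ge\frac{(D_j-D_j')^2}{8\rho D_j}\ge\frac{D_j-2D_j'}{8\rho}.$$

At least $d/4$ of these vertices also have $D_j\ge\bar D/2$. The subtracted term is therefore at least $(\bar D-16\bar D')/(256\rho)$. ∎

### A.10 Proof of Theorem 5.4

Put $d=1024\rho+1$, $\beta=1/(32d)$ and $\delta=\beta/(8d)$. Call an edge of weight $n$ a *link*. Assign the vertex indices uniformly at random, independently of the pivot order. They can be fixed by averaging at the end.

**Closed sets.** Call a vertex set $F$ *closed* if each connected component of $F$ is entirely eliminated before any of its outside neighbors. The eliminations within a component then neither affect nor depend on the stars of outside pivots that occur before the component is gone. We may therefore eliminate $F$ first, in its given order, without changing the law of $\widehat L$.

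Say that a two-terminal tree has a *$(\mu,\delta')$-certificate* if there are:

- an event $\mathcal A$ of probability at least $1-\delta'$, and
- on $\mathcal A$, a closed set $F$ avoiding the terminals,

both determined by the relative pivot order of its vertices, such that the terminal conductance $h$ after eliminating $F$ satisfies $\mathbb E[h\mid\mathcal A]\le\mu$.

The set $F$ stays closed when the tree is attached to a larger graph through its terminals. A unit edge has a $(1,\delta)$-certificate with $F=\emptyset$.

**Step 1: losing conductance.** Let $\Gamma$ have $m$ vertices and a $(\mu,\delta)$-certificate. Take $d$ disjoint copies $\Gamma_i$. Link their left terminals to one end of a path $P_0$ of links. Link the right terminal of $\Gamma_i$ to one end of a further path $P_i$ of links. Let $e_0,\ldots,e_d$ be the free ends of these paths, and choose the vertex counts

$$|P_0|=\lceil dm/\delta\rceil,\qquad|P_i|=\lceil d(|P_0|+dm)/\delta\rceil\quad(i\ge1).$$

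Call the resulting tree a *spider*. Let $\mathcal B$ be the event that:

1. the certificate event holds in every copy;
2. the last pivot $v$ in $P_0\cup\bigcup_i\Gamma_i$ lies in $P_0$;
3. every $P_i$ with $i\ge1$ contains a pivot later than $v$.

Its failure probability is at most $(d+2)\delta\le\beta/4$. The last two conditions are independent of the relative orders within the copies.

Condition on $\mathcal B$. Let $u_i$ be the vertex of $P_i$ nearest to $\Gamma_i$ that is later than $v$. Let $F$ be the component of $v$ after deleting the $u_i$. Both $F$ and $F\setminus\{v\}$ are closed.

Eliminating $F\setminus\{v\}$ leaves a graph $S$ on $v,u_1,\ldots,u_d$, together with the outer parts of the paths. By symmetry among the branches, $\mathbb ES$ has a common weight $\alpha$ on the edges $vu_i$ and a common weight $\omega$ on the edges $u_iu_j$.

To bound these weights, first eliminate the closed sets of the copies. Extend a vector $\mathbf x$ on $v,u_1,\ldots,u_d$ by keeping it constant across links and optimizing inside each copy. Fact 2.2 gives

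$$\mathbf x^\top(\mathbb ES)\mathbf x\le\mu\sum_i(x_v-x_{u_i})^2 .$$

Taking $\mathbf x=\mathbf e_{u_1}-\mathbf e_{u_2}$ yields $\alpha+d\omega\le\mu$. There are now two cases.

*Suppose $d\omega\ge\mu/32$.* Then $\alpha\le31\mu/32$. Grounding $v$ and diagonalizing gives

$$\frac1{\mathcal C_{\mathbb ES}(v,u_1)}=\frac{1-1/d}{\alpha+d\omega}+\frac1{d\alpha}\ge\frac1\mu\Bigl(1+\frac1{31d}\Bigr).$$

By concavity, $\mathbb E\,\mathcal C_S(v,u_1)\le(1-\beta)\mu$. Choose $e_0,e_1$ as terminals, whose conductance is at most $\mathcal C_S(v,u_1)$. As the closed set, use $F$ without the segment from $v$ to $e_0$. Leaving that dangling segment in place does not affect $S$.

*Suppose $d\omega<\mu/32$.* Eliminate $v$ as well. The resulting graph $H$ on the $u_i$ is $\widehat K$ plus the edges of $S$ among the $u_i$. In the notation of Lemma 5.3, $\mathbb E\bar D\le\mu$ and $\mathbb E\bar D'\le\mu/32$. By that lemma and symmetry,

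$$\mathbb E\,\mathcal C_H(u_1,u_2)\le\mu\Bigl(\frac12+\frac1{1024\rho}-\frac1{512\rho}\Bigr)\le(1-\beta)\frac\mu2 .$$

Choose $e_1,e_2$ as terminals, whose conductance is at most $\mathcal C_H(u_1,u_2)$, and use the closed set $F$.

In either case, the spider has a $((1-\beta)\mu/j,\ \beta/4)$-certificate, where $j\in\{1,2\}$ is the number of copies of $\Gamma$ on its terminal path.

**Step 2: restoring the failure probability.** Link $N=\lceil4/(\beta\delta)\rceil$ disjoint spiders in series. Their certificate events are independent. By Chebyshev's inequality, the number $N'$ that hold is at least $(1-\beta/2)N$, except with probability $\delta$.

Condition on which events hold, and eliminate the corresponding closed sets. Let the potential drop by $1/N'$ across each successful spider and stay constant elsewhere. Its expected energy is at most $(1-\beta)\mu/(jN')$. The new tree therefore has a $((1-\beta/2)\mu/(jN),\ \delta)$-certificate.

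**Step 3: iterating.** Let $\ell$ be the number of unit edges on the terminal path. Steps 1 and 2 multiply $\ell$ by $jN$, and hence multiply $\mu\ell$ by $1-\beta/2$. They multiply the number of vertices by at most $d^{O(1)}$. Starting from a unit edge, we can perform $r\ge\Omega(\log n/\log d)-O(1)$ rounds within $n$ vertices, reaching $\mu\ell\le e^{-\beta r/2}$.

The links contribute resistance at most one, so $\mathcal C_L(s,t)\ge1/(2\ell)$. By Fact 2.2 and Markov's inequality, $\mathcal C_{\widehat L}(s,t)\le20\mu$ with probability at least $0.95(1-\delta)\ge0.9$. On that event, $\lambda_{\min}(M)\le40\mu\ell$.

The first pivot $v_1$ satisfies $\widehat L\mathbf e_{v_1}=L\mathbf e_{v_1}$, so $\lambda_{\max}(M)\ge1$. Thus $\kappa\ge e^{\beta r/2}/40$. Since $\beta=\Theta(1/\rho)$ and $\log d=\Theta(\log2\rho)$, the theorem follows. ∎
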